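# On Shannon Information and Decoding Errors in the Comparison of Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A channel W is more capable than a channel V if it transmits at least as much Shannon information under every input distribution. For binary inputs and a finite output alphabet of V, we prove that this holds if and only if, for some constant C, every block code has an optimal decoding error on W at most C times its optimal error on V. The constant does not depend on the length, the rate, or the prior distribution of the messages. No codewords are discarded and no gap between the informations is assumed, so the capacities may be equal. The earlier bound lost a factor of the order of the length. The equivalence is also proved for all finite input alphabets under two conditions: V has finite Hellinger integrals of some order above 2, and the two informations do not coincide on a segment of input distributions ending at a point mass. Under these conditions, reliable list decoding on V with lists of size $e^{o(\sqrt d)}$, where $d\to\infty$ is the minimum distance, already implies reliable unique decoding on the more capable W.**

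***Index Terms*—Bayes error, binary symmetric channel, comparison of channels, Fano inequality, list decoding, more capable channel, Shannon information, statistical information.**

## I. Introduction

Blackwell [2] and Shannon [15] ordered experiments and channels by the possibility of simulating one by means of another. Körner and Marton [9] proposed a comparison based on the Shannon information $I(t,K)$ of a channel $K$ with input distribution $t$. They called $W$ *more capable* than $V$ when

$$I(t,W)\ge I(t,V)\qquad\text{for all } t. \tag{1}$$

For binary inputs, Liese and Vajda [11] identified $I(t,K)$ as an $f$-divergence of the two output distributions. Their Theorem 11 represents every $f$-divergence as an average of the statistical informations of De Groot [6], i.e., of the reductions of the Bayes error. Thus smaller Bayes errors for all priors imply (1). The converse fails already for a single use of the channel. We ask whether it holds up to a constant factor, *uniformly over all codes of all lengths*.

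Two partial answers are known. Under (1), a reliable code for $V$ has a subcode of asymptotically the same rate that is reliable for $W$, see [9] and [5, Ch. 6]. This subcode may contain only a vanishing fraction of the codewords. For an unchanged binary code of length $n$, Şaşoğlu [14] deduced from the Fano inequality that the optimal errors satisfy

$$e(W)\le n\,e(V)+h_2(e(V)), \tag{2}$$

where $h_2$ is the binary entropy in bits. This transfers reliability only when $e(V)=o(1/n)$. Comparisons of errors with the factor 1 and randomized encoders lead back to the simulation orders, see Buscemi [4] and Nasser [13]. A quantitative variant of (1) was studied by Kougang-Yombi and Hązła [10].

We prove that (1) is equivalent to

$$e(W)\le C\,e(V)\qquad\text{for all codes}, \tag{3}$$

with $C=C(W,V)$, whenever the input is binary and $V$ has a finite output alphabet. For arbitrary finite input alphabets we prove it under the moment condition and the nondegeneracy condition of Definition 1. Equality in (1) is allowed at interior points, including capacity-achieving distributions. For example, the binary symmetric channel is, for each individual code and up to a factor depending only on the two channels, no better than any binary-input symmetric channel of the same capacity. To our knowledge, even this case is new.

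Section II fixes the notation. Section III averages the equivocation over random changes of the prior. The average remains monotone under (1), and it decreases strictly even where (1) is an equality. Section IV integrates the equivocation over the strength of an auxiliary observation and bounds this integral independently of the length.

Section V proves the main theorem. If the integrated equivocation is small for every message, then some of the coordinates can be switched from $V$ to $W$ without increasing it. We condition on their outputs, give up the messages for which it is no longer small, and repeat. The total mass given up is controlled by the initial value. These deletions occur only in the analysis. Section VI removes the additional conditions for binary inputs and gives examples.

## II. Channels, Codes, and Informations

The input alphabet $\mathcal X$ is finite, with $q\ge2$ letters. A channel $K$ is given by densities $k(y|a)$ of distributions $K(\cdot|a)$, $a\in\mathcal X$, with respect to a $\sigma$-finite measure $\nu$ on an arbitrary output space. By $D$ we denote the information divergence. The positive constants $c,C,C_1,\dots$ depend only on the channels under consideration.

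For a finite vector $p$ of nonnegative weights put $|p|=\sum_m p_m$ and

$$\mathcal B(p)=|p|-\max_m p_m,\qquad \mathcal H(p)=\sum_m p_m\ln\frac{|p|}{p_m},\qquad \mathcal S(p)=\sum_m p_m\ln^2\frac{|p|}{p_m}.$$

These are *functionals*, by which we mean nonnegative measurable functions that are homogeneous of degree one and bounded on $\{|p|=1\}$.

A *code* of length $n\ge0$ consists of finitely many messages $m$ with weights $p_m\ge0$ and words $x(m)\in\mathcal X^n$. The words need not be distinct. The minimum distance $d$ is the least Hamming distance $d(m,m')$ between the words of distinct messages, with $d=0$ if there is only one message. For a functional $\Phi$ and channels $K_1,\dots,K_n$ define

$$\Phi(p\,|\,K_1,\dots,K_n)=\int\Phi(p^y)\,d\nu(y),\qquad p^y_m=p_m\prod_{i}k_i(y_i|x_i(m)), \tag{4}$$

where $\nu$ now stands for the product measure. If $|p|=1$, then $\mathcal H(p|K^n)$ is the equivocation of the message and

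$$e(K)=\mathcal B(p|K^n)$$

is the error probability of the best decoder for $K$.

We use three elementary rules.

1. By the Fubini theorem, the outputs of any group of coordinates can be absorbed into the weights of a shorter code.
2. Let $\oplus_j\lambda_jK_j$ be the channel that applies $K_j$ with probability $\lambda_j$ and reports $j$. Then (4) is affine in the probabilities $\lambda_j$ used at any one coordinate.
3. If $p'$ is a *subcode* of $p$, obtained by replacing some weights by zero, then

$$\mathcal B(p|K^n)\le |p|-|p'|+\mathcal B(p'|K^n). \tag{5}$$

We write $K\otimes K'$ for two conditionally independent observations of the same input.

For a code of length one let $\bar p_a=\sum_{m:x(m)=a}p_m$. If $I(\cdot,K)$ is extended homogeneously to $[0,\infty)^{\mathcal X}$, then

$$\mathcal H(p|K)=\mathcal H(p)-I(\bar p,K). \tag{6}$$

The function $F(r)=I(r,W)-I(r,V)$ is continuous, $|F(r)|\le|r|\ln q$, and (1) means $F\ge0$.

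*Definition 1:* The channel $V$ is *regular* if its output distributions are mutually absolutely continuous and, for some $\alpha>2$,

$$\int v(y|b)^\alpha v(y|a)^{1-\alpha}\,d\nu(y)<\infty\qquad\text{for all } a,b\in\mathcal X .$$

A *flat ray* of the pair $W,V$ is a segment of input distributions, of positive length and with a point mass $\delta_a$ as one endpoint, on which $F$ vanishes identically.

*Remark 1:* Finite channels with positive entries are regular, and so are Gaussian channels with finitely many input signals. The slope of $u\mapsto I((1-u)\delta_a+ut,K)$ at zero is $\sum_bt_bD(K(\cdot|b),K(\cdot|a))$. Hence, under (1), there is no flat ray if

$$D(W(\cdot|b),W(\cdot|a))\ne D(V(\cdot|b),V(\cdot|a))\qquad\text{for all }a\ne b.$$

There is also none if (1) is an equality for only finitely many $t$.

*Lemma 1:* It holds that $\mathcal B\le\mathcal H\le4\mathcal S$.

*Proof:* Let $|p|=1$. The first inequality follows from $\ln(1/p_m)\ge1-p_m\ge\mathcal B(p)$. The terms with $p_m\le1/2$ contribute to $\mathcal H$ at most $\mathcal S/\ln2$. A term with $p_m>1/2$ contributes at most $1-p_m\le\mathcal S/\ln^22$. □

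The next bound is of the type used by Haussler and Opper [8].

*Lemma 2:* Let $g_m$ be probability densities and $\gamma_{mm'}=\int\sqrt{g_mg_{m'}}\,d\nu$. Then

$$\int\mathcal H\big((p_mg_m)_m\big)\,d\nu\le\sum_mp_m\ln\sum_{m'}\frac{p_{m'}}{p_m}\gamma_{mm'} .$$

*Proof:* Apply the Gibbs inequality with the distribution proportional to $p_m\sqrt{g_m}$. The integrand is then at most

$$\sum_mp_mg_m\ln\sum_{m'}\frac{p_{m'}\sqrt{g_{m'}}}{p_m\sqrt{g_m}}.$$

Now apply the Jensen inequality under each $g_m$. □

We shall combine it with the estimate

$$\int_0^\infty\ln\big(1+e^{-\lambda}(e^L-1)\big)\,d\lambda=\int_0^L\frac{u\,du}{1-e^{-u}}\le L+\frac{L^2}2,\qquad L\ge0. \tag{7}$$

## III. Averaged Equivocations

Let $\xi_{m,j}$ and $U_m$ be independent random variables. Each $\xi_{m,j}$ is uniform on $\{1/2,3/2\}$, and each $U_m$ has the density $1/(2u^3)$ on $[1/2,\infty)$. All have mean one. Put $p^{(j)}_m=p_m\xi_{m,1}\cdots\xi_{m,j}$ and $Up=(U_mp_m)_m$, and define

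$$\mathcal G(p)=\sum_{j=0}^\infty\mathsf E\,\mathcal H(Up^{(j)}).$$

*Theorem 1:* i) It holds that $\mathcal G\le C\mathcal S$. ii) If (1) holds and there is no flat ray, then every code of length one satisfies

$$\mathcal G(p|V)-\mathcal G(p|W)\ge c\,\mathcal B(\bar p). \tag{8}$$

*Proof:* Let $\gamma=(\mathsf E\sqrt{\xi_{m,j}})^2<1$ and $L_m=\ln(|p|/p_m)$. The products $\xi_{m,1}\cdots\xi_{m,j}$ are probability densities on the underlying probability space. The concavity of $\mathcal H$ and Lemma 2 therefore give

$$\mathsf E\mathcal H(Up^{(j)})\le\mathsf E\mathcal H(p^{(j)})\le\sum_mp_m\ln\big(1+\gamma^j(e^{L_m}-1)\big). \tag{9}$$

Summing over $j$ and comparing with the integral (7), we get $\mathcal G\le C(\mathcal H+\mathcal S)$. Lemma 1 yields i).

By (6), the left side of (8) equals $\sum_j\mathsf EF(\overline{Up^{(j)}})$. Introduce the functional

$$\sigma(p)=\frac{\sum_mp_m^2}{|p|}\,\mathbf 1\{\mathcal B(\bar p)\ge|p|/10\}.$$

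Statement ii) follows from the two inequalities

$$\mathsf EF(\overline{Up})\ge c\,\sigma(p), \tag{10}$$

$$\sum_{j\ge0}\mathsf E\sigma(p^{(j)})\ge c\,\mathcal B(\bar p). \tag{11}$$

To prove (10), assume $|p|=1$ and $\max_a\bar p_a\le9/10$. For a message $m$ with $p_m>0$ and $x(m)=a$, write

$$\overline{Up}=r^m+U_mp_m\delta_a .$$

The vector $r^m$ is independent of $U_m$. It satisfies $|r^m|-r^m_a\ge1/20$ because all $U_{m'}\ge1/2$, and $\Pr(|r^m|\le2)\ge1/2$ by the Markov inequality. The events $\{|r^m|\le2,\ U_mp_m\ge3\}$ are disjoint for different $m$. The density of $U_mp_m$ at $w\ge3$ is $p_m^2/(2w^3)$. Since $F\ge0$, it follows that

$$\mathsf EF(\overline{Up})\ge\frac14\sum_mp_m^2\cdot\min_{a,r}\int_3^\infty F(r+w\delta_a)\frac{dw}{w^3},$$

where $r\ge0$ ranges over the compact set given by $|r|\le2$ and $|r|-r_a\ge1/20$. The integral is continuous in $r$, and it is positive because there is no flat ray. This proves (10).

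To prove (11), choose a twice continuously differentiable $\chi$ on $[0,1]$ such that $0\le\chi(u)\le u$, with $\chi(u)=0$ for $u\le1/2$ and $\chi(u)=u$ for $u\ge3/4$. The function

$$\phi(r)=|r|\Big(1-\sum_a\chi(r_a/|r|)\Big)$$

satisfies $\mathcal B\le\phi\le4\mathcal B$. We claim that

$$\phi(\bar p)-\mathsf E\phi(\overline{p^{(1)}})\le C\sigma(p). \tag{12}$$

Let $|p|=1$. If $\bar p_a>9/10$ for some $a$, then $\bar p$ and $\overline{p^{(1)}}$ both lie in the cone $\{r_a\ge3|r|/4\}$. There $\phi$ is linear, so the left side vanishes. Otherwise we use the Taylor formula. The second derivatives of $\phi$ are bounded on $\{1/2\le|r|\le3/2\}$, and the increment $\overline{p^{(1)}}-\bar p$ has mean zero and mean squared Euclidean norm $\frac14\sum_mp_m^2$. This gives (12).

By (9), $\mathsf E\phi(\overline{p^{(j)}})\le4\mathsf E\mathcal H(p^{(j)})\to0$. Applying (12) to each $p^{(j)}$ and summing, we obtain (11). □

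## IV. Equivocations and Side Information

In this section $V$ is regular. Fix the auxiliary channel

$$N(b|a)=\tfrac12\mathbf 1\{a=b\}+\tfrac1{2q},\qquad a,b\in\mathcal X,$$

and put

$$V^+=V\otimes N,\qquad V_s=sV^+\oplus(1-s)V,\qquad 0\le s\le1 .$$

For a message with $p_m>0$, let $L_m=\ln(|p^Y|/p^Y_m)$ be the negative logarithm of its posterior probability. Let $\mathsf E_{m,s}$ be the expectation when $x(m)$ is sent over $V_s^n$.

*Definition 2:* The *integrated equivocation* of a code is

$$\Psi(p)=\int_0^1\mathcal H(p|V_s^n)\,ds=\sum_mp_m\psi_m,\qquad \psi_m=\int_0^1\mathsf E_{m,s}L_m\,ds .$$

Passing to a subcode does not increase $L_m$ or $\psi_m$ for the retained messages.

*Lemma 3:* Let $Y$ be the output of $V_s$ under the input $a$, and let $\rho_b$ be the likelihood ratio of $b$ to $a$ at $Y$. There are constants $C$ and $\beta\in(0,1]$ with the following properties for all $a$, $s$, and all distributions $t$ on $\mathcal X$, where $u=1-t_a$.

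i) The variable $h=\ln\sum_bt_b\rho_b$ satisfies $\|h\|_\alpha\le Cu$.

ii) For $s=0$, the event $\{\min_b\rho_b\ge\beta\}$ has probability at least $1/2$. On this event,

$$\frac{\sum_{b\ne a}t_b\rho_b}{\sum_bt_b\rho_b}\ge\beta u.$$

*Proof:* Since $\rho_a=1$ and $\sum_bt_b\ln\rho_b\le h\le\sum_bt_b(\rho_b-1)$, we have

$$|h|\le u\max_b\max\{\rho_b,-\ln\rho_b\}.$$

For $s=0$, regularity gives $\mathsf E\rho_b^\alpha<\infty$ and $\mathsf E\rho_b^{1-\alpha}<\infty$. An observation through $N$ changes $\rho_b$ by a factor between $1/(q+1)$ and $q+1$. This proves i). The ratios are almost surely positive, so a suitable $\beta$ exists. The quotient in ii) is then at least $\beta u/(1-u+\beta u)\ge\beta u$. □

For $g\ge0$ write $\operatorname{Ent}g=\mathsf E\,g\ln(g/\mathsf Eg)$. We need three known facts. The first two concern a function $g$ of independent variables, see [3, Chs. 3 and 4].

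- The Efron–Stein inequality: $\operatorname{Var}g\le\sum_i\mathsf E(g-g^i)^2$ for any functions $g^i$ not depending on the $i$th variable.
- Subadditivity: $\operatorname{Ent}g\le\sum_i\mathsf E\operatorname{Ent}_ig$, where $\operatorname{Ent}_i$ acts on the $i$th variable only.
- The Rothaus lemma [1, Sec. 5.1]: $\operatorname{Ent}(b+h)^2\le\operatorname{Ent}h^2+2\mathsf Eh^2$ for every constant $b$.

Moreover, the Jensen inequality under the probability density $h^2/\mathsf Eh^2$, applied to $\ln|h|^{-1}$ and to $\ln|h|^{\alpha-2}$, gives

$$\|h\|_2^2\ln\frac{\|h\|_2^2}{\|h\|_1^2}\le\operatorname{Ent}h^2\le\frac{\alpha}{\alpha-2}\|h\|_2^2\ln\frac{\|h\|_\alpha^2}{\|h\|_2^2}\le\frac\alpha{\alpha-2}\|h\|_\alpha^2 . \tag{13}$$

The next theorem says that a weighted second moment of $L_m$ is of smaller order than $\psi_m$ when $\psi_m$ is small.

*Theorem 2:* For every code, every message with $p_m>0$, and every $A>1$,

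$$\int_0^1s\,\mathsf E_{m,s}L_m^2\,ds\le\Big(A\psi_m+\frac{C_1}{\ln A}\Big)\psi_m .$$

*Proof:* Omit the index $m$, write $x=x(m)$, and put $\ell(s)=\mathsf E_sL$. This is a polynomial in $s$. Let $t^i$ be the posterior distribution of the $i$th input letter given all outputs except the $i$th, and let $u_i=1-t^i_{x_i}$.

By the Bayes formula, $L=L^i+h_i$. Here $L^i$ does not depend on the $i$th output, and $h_i$ is the variable of Lemma 3 with $t=t^i$ and $a=x_i$. Subadditivity, the Rothaus lemma, (13), and Lemma 3 i) give

$$\operatorname{Ent}L^2\le C\sum_i\mathsf E_su_i^2 .$$

Let $\tilde t^i$ be the update of $t^i$ by one output of $V$ at the $i$th coordinate. Differentiating coordinate by coordinate, we find

$$-\ell'(s)=\sum_i\mathsf E_sD\Big(N(\cdot|x_i),\sum_b\tilde t^i_bN(\cdot|b)\Big)\ge\frac12\sum_i\mathsf E_s(1-\tilde t^i_{x_i})^2\ge\frac{\beta^2}4\sum_i\mathsf E_su_i^2 .$$

The first inequality is Pinsker's, and the second is Lemma 3 ii). Thus $\ell$ is nonincreasing and $\operatorname{Ent}L^2\le-C_1\ell'(s)$.

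If $\mathsf E_sL^2>A\ell(s)^2$, then the first inequality in (13) gives $\operatorname{Ent}L^2\ge\mathsf E_sL^2\ln A$. In all cases, therefore,

$$\mathsf E_sL^2\le A\ell(s)^2-\frac{C_1}{\ln A}\,\ell'(s).$$

Multiply by $s$ and integrate, using $s\ell(s)\le\psi$ and $-\int_0^1s\ell'(s)\,ds\le\psi$. □

The following result replaces the Fano inequality. The function $f$ in its proof is a smooth analogue of the squared convex distance of Talagrand [16], and we bound its variance as in the self-bounding method of [3]. For another strengthening of the Fano inequality under a bound on the maximal error, see [12].

*Theorem 3:* Every code $p$ with minimum distance $d$ has a subcode $p'$ such that

$$|p|-|p'|+\Psi(p')\le C\sum_mp_m\,\mathsf E_{m,0}\min\Big\{1,\frac{L_m}{\sqrt{1+d}}\Big\}.$$

*Proof:* Let $1-\kappa<1$ be the Bhattacharyya coefficient of two distinct output distributions of $N$. Fix $m$ with $p_m>0$. For outputs $z$ of $V^n$ put

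$$\Lambda_s(z)=\ln\sum_{m'}\frac{p^z_{m'}}{p^z_m}\,e^{-\kappa s\,d(m,m')},\qquad f(z)=f_m(z)=\int_0^1\Lambda_s(z)\,ds . \tag{14}$$

The additional observations supplied by $V_s^n$ have the Bhattacharyya coefficients $(1-\kappa s)^{d(m,m')}$. Lemma 2, applied for each fixed $z$, shows that every subcode satisfies

$$\Psi(p')\le\sum_mp'_m\,\mathsf E_{m,0}f_m . \tag{15}$$

Write $\mathsf E=\mathsf E_{m,0}$. We claim that

$$\operatorname{Var}f\le C_2\,\mathsf Ef. \tag{16}$$

Let $w_i(s)$ be the fraction of the sum in (14) contributed by the messages with $x_i(m')\ne x_i(m)$. Then $-\partial_s\Lambda_s=\kappa\sum_iw_i(s)$. Define $\Lambda^i_s$, $f^i$, and $w_i^-(s)$ in the same way as $\Lambda_s$, $f$, and $w_i(s)$, but omit the likelihood ratios of $z_i$.

Given the other outputs, $\Lambda_s-\Lambda^i_s$ is a variable of the form considered in Lemma 3, with $u=w_i^-(s)$. The Efron–Stein and Minkowski inequalities and both parts of that lemma yield

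$$\operatorname{Var}f\le C\sum_i\mathsf E\Big(\int_0^1w_i^-\,ds\Big)^2\le\frac{2C}{\beta^2}\sum_i\mathsf E\Big(\int_0^1w_i\,ds\Big)^2 .$$

Since $0\le w_i\le1$ and $\Lambda_1\ge0$,

$$\sum_i\Big(\int_0^1w_i\,ds\Big)^2\le2\sum_i\int_0^1s\,w_i\,ds=-\frac2\kappa\int_0^1s\,\partial_s\Lambda_s\,ds\le\frac2\kappa f .$$

This proves (16).

Put $\varepsilon_m=\mathsf E\min\{1,f\}$, so that $\Pr(f>1)\le\varepsilon_m$. Suppose $\varepsilon_m\le1/4$. Splitting the expectation at $f=1$ and using the Schwarz inequality, we get

$$\mathsf Ef\le\varepsilon_m+\varepsilon_m\mathsf Ef+\sqrt{\varepsilon_mC_2\mathsf Ef}\le(1+C_2)\varepsilon_m+\tfrac12\mathsf Ef .$$

Let $p'$ retain exactly the messages with $\varepsilon_m\le1/4$. Then (15) gives $|p|-|p'|+\Psi(p')\le C\sum_mp_m\varepsilon_m$.

Finally, $f\le\Lambda_0=L_m$. For $d\ge1$, (7) also gives $f\le(L_m+L_m^2/2)/(\kappa d)$. Together these imply $\min\{1,f\}\le C\min\{1,L_m/\sqrt{1+d}\}$. □

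## V. Shannon Information and Decoding Errors

For $J\subseteq\{1,\dots,n\}$, observe the coordinates in $J$ through $W$. Each output $y_J$ defines a code $p^{y_J}$ on the remaining coordinates. Put

$$\Psi_J(p)=\int\Psi(p^{y_J})\,d\nu(y_J).$$

The side information in $\Psi_J$ concerns only the coordinates outside $J$. The next lemma shows that the advantage of $W$ pays for withdrawing it from $J$.

*Lemma 4:* Let $V$ be regular, let (1) hold, and let there be no flat ray. There exists $\eta\in(0,1]$ with the following property. If a code of length $n\ge1$ satisfies $\psi_m\le\eta$ whenever $p_m>0$, then $\Psi_J(p)\le\Psi(p)$ for some nonempty $J$.

*Proof:* For $\theta,s\in[0,1/2]$ consider the channel

$$K_{\theta,s}=\theta W\oplus sV^+\oplus(1-\theta-s)V$$

and the polynomials

$$H(\theta,s)=\mathcal H(p|K_{\theta,s}^n),\qquad G(\theta,s)=\mathcal G(p|K_{\theta,s}^n).$$

Absorb the outputs $y$ of all coordinates except the $i$th into the weights. Let $r^{i,y}$ be the resulting vector of weights of the letters at the $i$th coordinate, and put

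$$T=\sum_i\int\mathcal B(r^{i,y})\,d\nu(y).$$

By (6) and Theorem 1 ii),

$$-\partial_\theta H=\sum_i\int F(r^{i,y})\,d\nu(y)\ge0,\qquad-\partial_\theta G\ge cT .$$

If $a^*$ is a letter of maximal weight in $r$, then

$$0\le I(r,V^+)-I(r,V)\le I(r,N)\le\sum_ar_aD(N(\cdot|a),N(\cdot|a^*))\le\mathcal B(r)\ln(q+1).$$

Consequently,

$$0\le-\partial_sH\le T\ln(q+1)\le-C\,\partial_\theta G. \tag{17}$$

For every $\theta\in[0,1/2]$, monotonicity in $\theta$, integration by parts, and (17) give

$$\begin{aligned}\int_0^{1/2}H(\tfrac12,s)\,ds&\le\int_0^{1/2}H(\theta,s)\,ds=\tfrac12H(\theta,\tfrac12)-\int_0^{1/2}s\,\partial_sH(\theta,s)\,ds\\&\le\tfrac12H(0,\tfrac12)-C\int_0^{1/2}s\,\partial_\theta G(\theta,s)\,ds .\end{aligned}$$

Average this over $\theta\in[0,1/2]$. Use $G\ge0$ and the bound $H(0,\frac12)\le8\int_0^{1/2}sH(0,s)\,ds$, which follows from monotonicity in $s$. With Lemma 1 and Theorem 1 i), we obtain

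$$2\int_0^{1/2}H(\tfrac12,s)\,ds\le C_3\int_0^1s\,\mathcal S(p|V_s^n)\,ds=C_3\sum_mp_m\int_0^1s\,\mathsf E_{m,s}L_m^2\,ds . \tag{18}$$

Choose first $A$ with $C_1C_3/\ln A\le1/4$, and then $\eta\le1$ with $C_3A\eta\le1/4$. By Theorem 2, the right side of (18) is at most $\Psi(p)/2$.

Now let $J$ be a uniformly distributed subset of the coordinates. Since $\frac12W\oplus\frac12V_s=K_{1/2,s/2}$,

$$\mathsf E\,\Psi_J(p)=\int_0^1H(\tfrac12,\tfrac s2)\,ds\le\tfrac12\Psi(p).$$

The set $J$ is nonempty with probability at least $1/2$, and the assertion follows. □

*Theorem 4:* Let $V$ be regular, let (1) hold, and let there be no flat ray. Then there is a constant $C$ such that every code with $|p|=1$ and minimum distance $d$ satisfies

$$e(W)\le C\,\mathsf E\min\Big\{1,\frac{L}{\sqrt{1+d}}\Big\}\le4C\,e(V). \tag{19}$$

Here $L=-\ln\Pr(M|Z)$, where $M$ is the random message and $Z$ is the output of $V^n$.

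*Proof:* We first show by induction on $n$ that all codes satisfy

$$\mathcal B(p|W^n)\le\Psi(p)/\eta. \tag{20}$$

For $n=0$ we have $\Psi=\mathcal H$, and Lemma 1 applies.

Let $n\ge1$, and let $p'$ retain the messages with $\psi_m\le\eta$. Deleting the others does not increase these values. Hence Lemma 4 provides a nonempty $J$ with $\Psi_J(p')\le\Psi(p')$. Applying the induction hypothesis to the codes $(p')^{y_J}$ and integrating over $y_J$, we get

$$\mathcal B(p'|W^n)\le\frac{\Psi_J(p')}\eta\le\frac{\Psi(p')}\eta\le\frac1\eta\sum_{m:\psi_m\le\eta}p_m\psi_m .$$

The deleted mass satisfies

$$|p|-|p'|\le\frac1\eta\sum_{m:\psi_m>\eta}p_m\psi_m .$$

By (5), these two bounds add up to (20).

The first inequality in (19) follows by applying (5) and (20) to the subcode of Theorem 3. For the second, $\min\{1,L\}\le2(1-e^{-L})$ and

$$\mathsf E(1-e^{-L})=\mathsf E\Big(1-\sum_m\Pr(m|Z)^2\Big)\le2\,\mathsf E\big(1-\max_m\Pr(m|Z)\big)=2e(V).\qquad\square$$

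*Theorem 5:* Let $V$ be regular and let the pair $W,V$ have no flat ray. The following statements are equivalent.

i) $W$ is more capable than $V$.

ii) There is a constant $C$ such that $e(W)\le Ce(V)$ for all codes of all lengths and all prior distributions of the messages.

iii) Every sequence of codes with equiprobable messages and $e(V)\to0$ satisfies $e(W)\to0$.

The implications ii) ⟹ iii) ⟹ i) hold for arbitrary channels with a finite input alphabet.

*Proof:* Theorem 4 gives i) ⟹ ii), and ii) ⟹ iii) is obvious.

The remaining implication is a standard random coding argument. Suppose that $I(t,W)<R'<R<I(t,V)$. Draw $\lceil e^{nR}\rceil$ words with independent letters distributed by $t$. By the coding theorem, $e(V)\to0$ in probability. By concavity, the information about the message in the output of $W^n$ has expectation at most $nI(t,W)$. It is therefore at most $nR'$ with probability at least $1-I(t,W)/R'>0$. Hence some sequence of codes has both properties. For this sequence, the Fano inequality gives $\liminf e(W)\ge1-R'/R>0$. □

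*Corollary 1:* Under the assumptions of Theorem 4,

$$e(W)\le\frac{C\,H(M|Z)}{\sqrt{1+d}} .$$

If a decoder for $V$ produces lists of at most $\lambda$ messages and misses the true one with probability $\varepsilon$, then

$$e(W)\le C\Big(\varepsilon+\frac{1+\ln\lambda}{\sqrt{1+d}}\Big).$$

*Proof:* The first bound follows from $\mathsf EL=H(M|Z)$. For the second, note that for every output $z$ the sum of $-\Pr(m|z)\ln\Pr(m|z)$ over the list is at most $1+\ln\lambda$. □

*Remark 2:* The scale $\sqrt d$ is familiar from the threshold theorem of Tillich and Zémor [17], which concerns changes of the noise level within one family of channels. In Corollary 1 the two channels may have the same capacity.

## VI. Channels with Binary Inputs

For $\mathcal X=\{0,1\}$, inequality (3) with $C=1$ is the Blackwell order, see [2] and [11, Sec. VI]. The next theorem shows that allowing an arbitrary finite $C$ gives exactly the order defined by the Shannon information.

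*Theorem 6:* Let $\mathcal X=\{0,1\}$ and let $W$ be arbitrary. If $V$ has a finite output alphabet or is regular, then statements i)–iii) of Theorem 5 are equivalent.

*Proof:* Only i) ⟹ ii) needs a proof. For a binary-input channel $K$, let $\Gamma_K$ be the distribution of $k(Y|0)/k(Y|1)$ under the input 0, restricted to $(0,\infty)$. Let $\omega_a(K)$ be the mass of the part of $K(\cdot|a)$ that is singular to the other output distribution. Then

$$\omega_0(K)=1-\int d\Gamma_K,\qquad\omega_1(K)=1-\int\lambda^{-1}d\Gamma_K(\lambda).$$

For a code of length one, let $p^{[a]}$ retain the messages with the letter $a$. By homogeneity, every functional satisfies

$$\Phi(p|K)=\sum_a\omega_a(K)\,\Phi(p^{[a]})+\int\Phi(p^{[0]}+\lambda^{-1}p^{[1]})\,d\Gamma_K(\lambda).$$

Replacing one coordinate at a time, we see that channels with the same measure $\Gamma_K$ have the same errors for all codes. We call such channels equivalent.

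In particular,

$$g_K(u):=\mathcal H((1,u)|K)=\int\Big[\ln\Big(1+\frac u\lambda\Big)+\frac u\lambda\ln\Big(1+\frac\lambda u\Big)\Big]d\Gamma_K(\lambda).$$

Differentiation and dominated convergence give

$$g_K''(u)=-\frac1u\int\frac{d\Gamma_K(\lambda)}{u+\lambda},\qquad\lim_{u\downarrow0}\frac{g_K(u)}{u\ln(1/u)}=1-\omega_1(K). \tag{21}$$

Statement i) means $g_W\le g_V$.

Let $V$ be regular. If there is no flat ray, Theorem 5 applies. If there is one, then $g_W=g_V$ on an interval. By (21) and the uniqueness theorem for Stieltjes transforms, $\Gamma_W=\Gamma_V$. Then ii) holds with $C=1$.

Let now $V$ have a finite output alphabet, and put $\omega_a=\omega_a(V)$. By (21) and its version with the inputs interchanged, $\omega_a(W)\ge\omega_a$ for both $a$. If the output distributions of $V$ are mutually singular, then so are those of $W$, and the channels are equivalent. We may thus assume $\omega_0,\omega_1<1$.

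Let $R$ be the channel that reveals the input $a$ with probability $\omega_a$ and otherwise outputs an erasure. Define $V'$ and $W'$ by removing the mass $\omega_a$ from the singular parts of $V(\cdot|a)$ and $W(\cdot|a)$ and normalizing. Then $V$ is equivalent to $R\otimes V'$ and $W$ is equivalent to $R\otimes W'$. Moreover,

$$\mathcal H((r_0,r_1)|V)=\mathcal H\big(((1-\omega_0)r_0,(1-\omega_1)r_1)\,\big|\,V'\big),$$

and the same identity connects $W$ with $W'$. Hence $W'$ is more capable than $V'$.

The channel $V'$ is finite and its two output distributions have the same support, so it is regular. Thus ii) holds for $W',V'$. Absorbing the outputs of $R^n$ into the weights and summing over them, we obtain ii) for $W,V$. □

*Example 1:* Let $W$ be a binary-input output-symmetric channel, and let BSC and BEC denote the binary symmetric and erasure channels of the same capacity. The lemma of Wyner and Ziv [18] implies that the BEC is more capable than $W$ and that $W$ is more capable than the BSC, see [7] and [14]. By Theorem 6, all codes satisfy

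$$e(W)\le C\,e(\mathrm{BSC}).$$

If $W$ is finite or regular, for instance Gaussian, they also satisfy $e(\mathrm{BEC})\le C\,e(W)$. Thus a code sequence that is reliable on a BSC is reliable on every binary-input symmetric channel of the same capacity, however slowly its error tends to zero.

The constant must depend on the channels. For the crossover probability $\delta<1/2$, a single uncoded bit gives $e(\mathrm{BEC})/e(\mathrm{BSC})=h_2(\delta)/(2\delta)$, which is unbounded as $\delta\downarrow0$.

*Example 2:* The order $\sqrt d$ in (19) is the best possible. Let $V$ and $W$ be the BSC and the BEC of capacity $c_0\in(0,1)$ bits. Take a linear code with a uniformly random generator matrix having $k=\lceil nc_0\rceil+1$ rows.

Let $P$ be the probability of the realized noise pattern of the BSC. Averaging over the matrix, we get $\mathsf EL\le\mathsf E\ln(1+2^{k-n}/P)=O(\sqrt n)$. By the Gilbert–Varshamov argument, $d$ grows linearly in $n$ with probability tending to one. Hence there are codes with $\mathsf EL=O(\sqrt d)$.

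On the BEC, at most $nc_0$ symbols survive with probability tending to $1/2$, and then the conditional error is at least $1/2$. Thus $\liminf e(W)\ge1/4$. Therefore $\sqrt{1+d}$ cannot be replaced by a function of larger order.

We have not settled whether i) implies ii) for every pair of finite channels with three or more inputs. The cases left open are those where $V$ has an output that is possible for some inputs but not for others, and those where the pair has a flat ray. A simple test case has two input bits, which $V$ erases jointly and $W$ erases independently, with the same probability.
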